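# Learning the Joint Law of a Mini-Batch: Minimax Regret of Combinatorial Batch Selection for Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of a mini-batch gradient depends on how often each example is drawn and on which examples are drawn together. Bandit samplers for Adam, including the combinatorial sampler of Kim and Oh (2025), learn only the first. We determine the cost of learning the whole law of the batch. Among sampling designs for which the plain batch average is unbiased, the minimax excess variance with $n$ examples, batch size $K$ and $T$ iterations is

$$\min\Big\{\frac TK,\ \frac{(nT)^{2/3}}{K^{4/3}},\ \frac{n\sqrt T}{K}\Big\},$$

up to constants and a factor $(\ln n)^{1/3}$ in the middle term. When arbitrary nonnegative importance weights are also allowed, the rate is $\tilde\Theta((nT)^{2/3})$ for every fixed $K\ge2$. Our samplers are unbiased, use the same batch size as the comparator, and see only the gradients in their own batches. They yield a regret bound for Adam governed by the variance of the best design.

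## 1 Introduction

Adam (Kingma and Ba, 2015) is usually fed uniformly sampled mini-batches. Liu et al. (2020) proposed to learn the sampling probabilities with a bandit algorithm. Kim and Oh (2025) argued that a batch should be treated as a single combinatorial action, so that observing $K$ gradients together speeds up learning. Their algorithm, AdamCB, learns an inclusion probability for each example and draws the batch by dependent rounding.

Inclusion probabilities do not determine the variance. Two designs with the same marginals can have variances of order $1/K$ and $0$, because one of them groups examples whose errors cancel. AdamCB does not learn this grouping. This leaves a basic question: *can a sampler that sees only its own batches compete with every way of drawing an unbiased batch, and at what cost?*

We answer it as follows.

- **Plain averages.** We determine the minimax regret in $n$, $K$ and $T$ (Theorem 1). It is linear until $T\approx n^2/K$, grows as $T^{2/3}$ until $T\approx n^2K^2$, and grows as $\sqrt T$ afterwards.
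- **Importance weights.** We give a sampler that competes with every unbiased batch estimator with nonnegative weights. Its dependence on $n$ and $T$ is optimal up to logarithms (Theorem 2).
- **Adam.** We bound the regret of Adam in terms of the variance of the best design (Theorem 3). This variance can be zero on sequences where AdamCB has variance of order $1/K$ in every round (Proposition 1).

The results concern the number of observed gradients. The samplers take time exponential in $K$, and Section 4.5 shows that a superpolynomial cost is unavoidable in general unless $\mathrm{NP}=\mathrm{RP}$.

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$. The vector $\mathbf 1_J$ is the indicator of $J$, and $\mathbf 1=\mathbf 1_{[n]}$. For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|$ is the operator norm. The Bregman divergence of $\Psi$ is $D_\Psi$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Throughout, $2\le K\le n/2$.

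### 2.2 Objective Function and Mini-Batches

The objective is $f=\frac1n\sum_if_i$. At iteration $t$, the per-example gradients $g_{i,t}\in\mathbb R^d$ are the rows of a matrix $G_t$, and $\bar g_t$ is their mean.

A **weighted design** $\mu$ is the law of a pair $(J,w)$ such that $J\subseteq[n]$ has size $K$, the vector $w\in\mathbb R_+^n$ is supported in $J$, and $\mathbb Ew=\mathbf 1/n$. The estimate $G_t^\top w$ is then unbiased, with variance

$$V_t(\mu)=\mathbb E_\mu\|G_t^\top w\|^2-\|\bar g_t\|^2 .$$

Every distribution over batches with positive inclusion probabilities $p_i$ becomes a weighted design under the Horvitz–Thompson weights $w_i=\mathbb 1\{i\in J\}/(np_i)$.

A design is **balanced** if $w=\mathbf 1_J/K$. Thus a balanced design is any law of $J$ with $\mathbb P(i\in J)=K/n$ for all $i$.

### 2.3 Regret Minimization

**Sampling regret.** We use the batch version of the protocol of Borsos et al. (2018). In round $t$, an adversary chooses $G_t$ with $\|g_{i,t}\|\le1$, possibly depending on the past. Without seeing $G_t$, the sampler chooses a design and draws $(J_t,w_t)$ from it. It observes $(g_{i,t})_{i\in J_t}$ and outputs $\hat g_t=G_t^\top w_t$. Its regret is

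$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\|\hat g_t-\bar g_t\|^2-\inf_\mu\ \mathbb E\sum_{t=1}^TV_t(\mu).$$

For a fixed gradient sequence, the comparator is the best design in hindsight.

Let $R^{\rm bal}(n,K,T)$ be the minimax regret when both sampler and comparator use balanced designs, with the worst case taken over all $d$. Define $R^{\rm wt}(n,K,T)$ in the same way for weighted designs. Uniform sampling has $V_t\le1/K$, so both quantities are at most $T/K$.

**Cumulative regret.** For iterates $\theta_t$ in a domain $\Theta$, let $\mathcal R(T)=\mathbb E\sum_t\big(f(\theta_t)-\min_\Theta f\big)$.

### 2.4 Related Work

#### 2.4.1 Bandit Samplers

Namkoong et al. (2017) and Salehi et al. (2017) cast importance sampling as a bandit problem. For $K=1$, Borsos et al. (2018) obtain regret $\tilde O(n^{1/3}T^{2/3})$. Zeng et al. (2023) obtain $\tilde O(n^{1/3}T^{2/3}/K^{4/3})$ for batches whose members are included independently. El Hanchi and Stephens (2020) treat changing comparators for smooth losses. All of these methods learn marginals.

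The closest work on distributions over sets is by Borsos et al. (2019). They obtain regret $\tilde O(T^{4/5})$ against mixtures of a list of distributions supplied in advance, with a bound that grows polynomially in the length of the list.

#### 2.4.2 Correlated Batches

Stratified batches (Zhao and Zhang, 2014), determinantal batches (Bardenet et al., 2021; Tran et al., 2026) and antithetic batches (Liu and Xu, 2018) reduce variance through dependence. Each builds its dependence from known features of the data. Our samplers receive no features.

#### 2.4.3 A Limitation of Dependent Rounding

Let $p_{ij}=\mathbb P(i,j\in J)$. Dependent rounding satisfies $p_{ij}\le p_ip_j$ for $i\ne j$ (Gandhi et al., 2006). So do stratified sampling and determinantal sampling with a symmetric kernel.

**Proposition 1.** *Let $n$ and $K$ be even. There is a gradient matrix on which a balanced design has variance zero, while every Horvitz–Thompson design with $p_{ij}\le p_ip_j$ has variance at least $1/K-1/n$.*

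*Proof.* Let $g_{2j-1}=-g_{2j}$ be the $j$-th standard basis vector. Drawing $K/2$ of these pairs uniformly gives variance zero. For a Horvitz–Thompson design,

$$n^2V=\sum_i\Big(\frac1{p_i}-1\Big)+\sum_{i\ne j}\Big(\frac{p_{ij}}{p_ip_j}-1\Big)\langle g_i,g_j\rangle .$$

The first sum is at least $n^2/K-n$. Each term of the second is a product of two nonpositive numbers. ∎

The sampler of AdamCB therefore has regret $\Omega(T/K)$ in our sense, however its marginals are updated. Here we normalize its estimate to be unbiased. The formula printed by Kim and Oh carries an additional factor $1/K$.

## 3 Proposed Algorithm: AdamJS

### 3.1 AdamJS Algorithm

*Adam with Joint Sampling* (AdamJS) combines one of the samplers below with projected Adam. It uses the schedule $\beta_{2,t}=1-1/t$ of Reddi et al. (2018).

> **Algorithm 1 (AdamJS).** Input: $\theta_1\in\Theta$, $\beta_1\in[0,1)$, and $D,L,\epsilon>0$. Set $m_0=v_0=0$. For $t=1,\dots,T$:
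> 1. Draw $(J_t,w_t)$ from the sampler and set $\hat g_t=\sum_{i\in J_t}w_{t,i}\,g_{i,t}$.
> 2. Set $m_t=\beta_1m_{t-1}+(1-\beta_1)\hat g_t$ and $v_t=(1-1/t)v_{t-1}+\hat g_t^2/t$.
> 3. Set $H_t=\operatorname{diag}(\sqrt{tv_t}+\epsilon)/D$ and $\theta_{t+1}=\arg\min_{\theta\in\Theta}\ \langle m_t,\theta\rangle+\frac12\|\theta-\theta_t\|_{H_t}^2$.
> 4. Pass $(g_{i,t}/L)_{i\in J_t}$ to the sampler.

Each sampler runs mirror descent over a convex set, with a regularizer $\Psi$ and linear loss estimates $F_t$:

$$x_1=\arg\min_x\Psi(x),\qquad x_{t+1}=\arg\min_x\ F_t(x)+D_\Psi(x,x_t).\tag{1}$$

### 3.2 Batch Selection: Balanced Designs

**Sampler P (pairs).** The variable $x=(x_{ij})_{i<j}$ ranges over the vectors of pair inclusion probabilities of balanced designs. Draw $J_t$ from any balanced design with pair probabilities $x_t$. Use

$$\Psi(x)=-2\sum_{i<j}\sqrt{x_{ij}},\qquad F_t(x)=\sqrt{\frac2T}\sum_{i<j:\ i,j\in J_t}\frac{x_{ij}}{x_{t,ij}}\cdot\frac{1+\langle g_{i,t},g_{j,t}\rangle}2 .$$

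This is the semi-bandit method of Audibert et al. (2014), with pairs of examples as arms.

**Sampler S (sets).** The variable is a balanced design $\mu$. Put

$$z_J=\mathbf 1_J-\tfrac Kn\mathbf 1,\qquad C_\mu=\mathbb E_\mu z_Jz_J^\top,\qquad \Psi(\mu)=\sum_J\mu(J)\ln\mu(J)+\operatorname{tr}(C_\mu\ln C_\mu),$$

where $C_\mu$ is viewed as an operator on $\mathbf 1^\perp$. Fix $\gamma\in(0,1/8]$, and let $k=\lfloor K/2\rfloor$ and $\lambda=\gamma k/n^2$.

- With probability $1-\gamma$, draw $J_t\sim\mu_t$ and set $F_t=0$.
- With probability $\gamma$, draw independent uniform $k$-subsets $A,A'$. Complete $A\cup A'$ uniformly at random to a batch $J_t$. Set

$$\tilde G=\tfrac nk\operatorname{diag}(\mathbf 1_A)G_t,\qquad \tilde G'=\tfrac nk\operatorname{diag}(\mathbf 1_{A'})G_t,\qquad F_t(\mu)=\lambda\langle C_\mu,\tilde G\tilde G'^\top\rangle .$$

By symmetry, the batch in the second case is uniform. The overall law of $J_t$ is therefore balanced.

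### 3.3 Batch Selection: Weighted Designs

**Sampler W (weights).** Fix $u\in(0,1]$, and let $\eta=u/(6n^2)$ and $B=10/u^2$. Let $\mathcal W$ be the set of $w\in\mathbb R_+^n$ with $\|w\|_1\le3/u$ that have at most $K$ nonzero entries, all multiples of $1/(KT)$. The variable $q$ ranges over distributions on $\mathcal W$ with mean $\mathbf 1/n$. Define

$$c(w)=1+\|w\|_1^2,\qquad \phi_w=\frac{ww^\top}{c(w)},\qquad \Lambda(q)=\sum_wq(w)c(w)\,\phi_w\otimes\phi_w .$$

The operator $\Lambda(q)$ acts on the span of the $\phi_w$, which has dimension at most $n^2$. The regularizer is

$$\Psi(q)=\frac1\eta\sum_wc(w)q(w)\ln q(w)-B\ln\det\Lambda(q).$$

In round $t$, write $\Lambda_t=\Lambda(q_t)$. Compute leverage scores $\tau_t$ and the sampling law $\tilde q_t$:

$$\tau_t(w)=q_t(w)c(w)\langle\phi_w,\Lambda_t^{-1}\phi_w\rangle,\qquad \tilde q_t=\frac{q_t+6\eta\tau_t}{Z}.$$

The scores sum to the dimension of the span, so the normalizer $Z$ is a constant with $Z\le1+u$.

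Draw $w\sim\tilde q_t$ and use the weights $w_t=w\,q_t(w)/\tilde q_t(w)$, which have mean $\mathbf 1/n$. Let $J_t$ be any batch containing the support of $w$. Update with

$$\hat\Sigma_t=\frac{q_t(w)\|G_t^\top w\|^2}{\tilde q_t(w)}\,\Lambda_t^{-1}\phi_w,\qquad F_t(q)=\sum_{w'}q(w')c(w')\langle\phi_{w'},\hat\Sigma_t\rangle .$$

## 4 Regret Analysis

### 4.1 Minimax Regret for Balanced Designs

**Theorem 1.** *For all $T\ge1$,*

$$R^{\rm bal}(n,K,T)=O\Big(\min\Big\{\frac TK,\ \frac{(nT)^{2/3}(\ln n)^{1/3}}{K^{4/3}},\ \frac{n\sqrt T}K\Big\}\Big).$$

*If $K$ divides $n$ and $n\ge24K$, then*

$$R^{\rm bal}(n,K,T)\ge\frac1{640}\min\Big\{\frac TK,\ \frac{(nT)^{2/3}}{K^{4/3}},\ \frac{n\sqrt T}K\Big\}.$$

*The upper bound holds in every dimension against adaptive adversaries. The lower bound holds already for $d=1$, gradients in $\{-1,1\}$, and an oblivious adversary.*

**Discussion of Theorem 1.** Suppose we want average excess variance $\varepsilon/K$ for a small $\varepsilon$. Up to the logarithm, the number of rounds that is necessary and sufficient is

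$$\min\{n^2/(K\varepsilon^3),\ n^2/\varepsilon^2\}.$$

This quantifies the benefit of observing many examples at once. A larger batch shortens learning in proportion to $K$ when $\varepsilon\ge1/K$. It does not shorten learning when $\varepsilon\le 1/K$.

Although there are $\binom nK$ batches, $\tilde O(n)$ passes over the data suffice for any fixed $\varepsilon$. For small fixed $\varepsilon$, order $n$ passes are also necessary. Learning correlations faster requires assumptions on the gradients or a smaller comparator class.

### 4.2 Proof Sketch of Theorem 1

The upper bound follows by running the best of uniform sampling, Sampler P and Sampler S for the given $n,K,T$.

**Lemma 1.** *Sampler P has $\mathrm{Reg}_T\le6n\sqrt T/K$.*

**Lemma 2.** *Sampler S has $\mathrm{Reg}_T=O\big(\gamma T/K+n^2\ln n/(\gamma^2K^2)\big)$.*

If $KT\ge n^2\ln n$, the choice $\gamma=\frac18(n^2\ln n/(KT))^{1/3}$ gives the middle term. Otherwise $T/K$ is already smaller than the middle term.

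Lemma 1 is a standard argument once the problem is lifted to pairs. It improves on uniform sampling only after about $n^2$ rounds. Lemma 2 gains a factor $K$ in this number by splitting the loss estimate in two. The product of the two sampling errors is small on each fixed batch, and the entropy over batches controls it. The remaining terms can be large on a batch but have small operator norm, and the matrix entropy controls them.

For the lower bound, about half of the examples form blocks of size $\lfloor K/2\rfloor$. The others are singletons, and about half of those are weakly anticorrelated with one hidden block. A good batch consists of one whole block and its singletons.

A noise term common to all blocks hides the signal. As a result, a batch containing one whole block gives each singleton only one noisy test. Spreading the batch over many blocks gives each singleton up to order $K$ tests, but costs variance. The $T^{2/3}$ regime is the range in which these extra tests are worth their cost.

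Full proofs are in Appendices B and C.

### 4.3 Minimax Regret for Weighted Designs

**Theorem 2.** *For all $T\ge1$,*

$$R^{\rm wt}(n,K,T)=O\big((nT)^{2/3}(K\ln(nT))^{1/3}\big).$$

*If $n\ge3000K$, then*

$$R^{\rm wt}(n,K,T)=\Omega\big(\min\{T/K,\ (nT)^{2/3}/K^{5/3}\}\big),$$

*even if the sampler may use signed weights.*

**Discussion of Theorem 2.** The comparator may have arbitrarily small inclusion probabilities and arbitrarily large weights. For fixed $K\ge2$ and $T\ge n^2$, the rate is $(nT)^{2/3}$ up to a logarithm. By comparison, the bound of Borsos et al. (2018) for $K=1$ is $\tilde O(n^{1/3}T^{2/3})$. The $\sqrt T$ regime of Theorem 1 disappears once weights are allowed. We do not determine the dependence on $K$ for this class. The proof is in Appendix D.

### 4.4 Regret Bound of AdamJS

**Assumption 1 (Bounded gradient).** Each $f_i$ is convex, and $g_{i,t}\in\partial f_i(\theta_t)$ satisfies $\|g_{i,t}\|\le L$.

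**Assumption 2 (Bounded parameter).** The set $\Theta$ is convex and compact, with $\ell_\infty$-diameter at most $D$.

**Theorem 3.** *Suppose Assumptions 1–2 hold. Run AdamJS with the sampler from Theorem 1 or Theorem 2, and let $R$ be the corresponding upper bound. Let $V^\star=\inf_\mu\mathbb E\sum_tV_t(\mu)$, taken over the corresponding class of designs and evaluated along the run. With $a=3D/(1-\beta_1)$,*

$$\mathcal R(T)\le ad\epsilon+a\sqrt d\,\Big(\mathbb E\sum_t\|\bar g_t\|^2+V^\star+L^2R\Big)^{1/2}.$$

*If also $\|\bar g_t\|^2\le2M(f(\theta_t)-\min_\Theta f)$ for all $t$, then*

$$\mathcal R(T)\le2ad\epsilon+2a^2dM+2a\sqrt{d\,(V^\star+L^2R)} .$$

The extra condition holds when $f$ is $M$-smooth on $\mathbb R^d$ and has a global minimizer in $\Theta$. For balanced designs, the terms that grow with $T$ are then

$$O\big(a\sqrt{dV^\star}+aL\sqrt{dn/K}\;T^{1/4}\big).$$

The worst-case bound for uniform sampling has $aL\sqrt{dT/K}$ in their place. The proof is in Appendix E. Our lower bounds concern the sampling regret, and we do not claim that Theorem 3 is tight.

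### 4.5 Comparisons with Earlier Samplers

| Sampler | Comparator | Sampling regret |
|---|---|---|
| Borsos et al. (2018) | one example per round | $\tilde O(n^{1/3}T^{2/3})$ |
| Zeng et al. (2023) | independent inclusion | $\tilde O(n^{1/3}T^{2/3}K^{-4/3})$ |
| Borsos et al. (2019) | mixtures of a given list | $\tilde O(T^{4/5})$ for a fixed list |
| AdamCB | all balanced designs | $\Omega(T/K)$, by Proposition 1 |
| Samplers P and S | all balanced designs | $\tilde\Theta(\min\{T/K,\ (nT)^{2/3}K^{-4/3},\ n\sqrt T/K\})$ |
| Sampler W | all weighted designs | $\tilde\Theta((nT)^{2/3})$ for fixed $K$ |

**Computation.** Samplers P and S solve convex programs with $\binom nK$ variables. Sampler W solves one with $(nT)^{O(K)}$ variables.

Unless $\mathrm{NP}=\mathrm{RP}$, no balanced sampler can run in polynomial time for all $K$ and have regret $\mathrm{poly}(n,d)\,T^{1-c}$ for a constant $c>0$. To see this, consider the NP-hard problem of two-coloring $[N]$ so that each of $d$ given four-element sets is split evenly (see Charikar et al., 2011). Let $g_1,\dots,g_N$ be the incidence vectors of the elements, divided by $\sqrt d$. Add $N$ zero vectors and take $K=N$.

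A valid coloring gives a batch with zero error. That batch and its complement form a balanced design. Conversely, a batch with zero error gives a valid coloring, and every other batch has squared error at least $1/(dK^2)$. The sampler would therefore find a valid coloring in polynomially many rounds with probability at least $1/2$.

# Appendix

## A Auxiliary Lemmas

Each of our feasible sets contains a point with all coordinates positive, and each $\Psi$ has infinite slope where a coordinate vanishes. The iterates of (1) therefore have positive coordinates, and $\Psi$ is differentiable at them.

**Lemma 3 (Mirror descent).** *Let $\Delta_t=F_t(x_t)-F_t(x_{t+1})-D_\Psi(x_{t+1},x_t)$. For every feasible $x$,*

$$\sum_t\big(F_t(x_t)-F_t(x)\big)\le\Psi(x)-\Psi(x_1)+\sum_t\Delta_t .$$

*Proof.* First-order optimality in (1) gives

$$F_t(x_{t+1})-F_t(x)\le D_\Psi(x,x_t)-D_\Psi(x,x_{t+1})-D_\Psi(x_{t+1},x_t),$$

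and also $D_\Psi(x,x_1)\le\Psi(x)-\Psi(x_1)$. Sum over $t$. ∎

If $\Psi$ and $F_t$ are each written as a sum of two parts, then $\Delta_t$ splits in the same way. We bound the parts with the following standard inequalities.

**Lemma 4.** *In each item, $D$ is the Bregman divergence of the function named.*

- *(a) For $x\ln x$ and $y\in\mathbb R$: $\ y(x-x')-D(x',x)\le x(e^{-y}-1+y)$.*
- *(b) For $-2\sqrt x$ and $y\ge0$: $\ y(x-x')-D(x',x)\le x^{3/2}y^2$.*
- *(c) For $\operatorname{tr}(C\ln C)$ and symmetric $Y$ with $\|Y\|\le1$: $\ \langle Y,C-C'\rangle-D(C',C)\le\langle C,Y^2\rangle$.*
- *(d) For $-\ln\det\Lambda$ and $s=\langle y,\Lambda y\rangle\le1/2$: $\ \langle y,(\Lambda'-\Lambda)y\rangle-D(\Lambda',\Lambda)\le s$.*

*Proof.* In (a), the left side is maximized at $x'=xe^{-y}$.

In (b), use $D(x',x)=(\sqrt x-\sqrt{x'})^2/\sqrt x$ and $x-x'\le2\sqrt x(\sqrt x-\sqrt{x'})$, then the AM–GM inequality.

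In (c), the maximum over $C'$ is $\langle Y,C\rangle+\operatorname{tr}e^{\ln C-Y}-\operatorname{tr}C$. Apply the Golden–Thompson inequality and $e^{-Y}\preceq I-Y+Y^2$, as in Tsuda et al. (2005).

In (d), the maximum over $\Lambda'$ is $-\ln(1-s)-s\le s$. ∎

We also use two published facts about sums of random vectors.

- **Comparison** (Hoeffding, 1963; see Gross and Nesme, 2010, for the non-scalar case). The expectation of a convex function of a sum sampled without replacement is at most its expectation under sampling with replacement.
- **Bernstein's inequality** (Pinelis, 1994). Let $X_j$ be independent centered Euclidean vectors with $\|X_j\|\le b$ and $\sum_j\mathbb E\|X_j\|^2\le v$. Then $\mathbb P(\|\sum_jX_j\|\ge x)\le2\exp\big(-x^2/(2v+2bx/3)\big)$.

## B Proof for the Upper Bound of Theorem 1

### B.1 Proof for Lemma 1

Let $y_{t,ij}=(1+\langle g_{i,t},g_{j,t}\rangle)/2\in[0,1]$ and $\eta=\sqrt{2/T}$. All balanced designs have the same marginals and satisfy $\sum_{i<j}x_{ij}=\binom K2$. Hence

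$$V_t(\mu)=\frac4{K^2}\sum_{i<j}x_{ij}y_{t,ij}+(\text{a term independent of }\mu).$$

Condition on the past and on $G_t$. Then $\mathbb EF_t(x)=\eta\sum_{i<j}x_{ij}y_{t,ij}$.

Cauchy–Schwarz gives $\sum_{i<j}\sqrt{x_{ij}}\le nK/2$. So $\Psi(x)-\Psi(x_1)\le nK$, and Lemma 4(b) gives

$$\mathbb E\Delta_t\le\eta^2\sum_{i<j}\sqrt{x_{t,ij}}\le\eta^2nK/2 .$$

By Lemma 3,

$$\mathrm{Reg}_T\le\frac4{K^2}\Big(\frac{nK}\eta+\frac{\eta TnK}2\Big)=\frac{4\sqrt2\,n\sqrt T}K.\qquad∎$$

### B.2 Proof for Lemma 2

Consider an exploration round and condition on $G=G_t$. Put $E=\tilde G-G$ and $E'=\tilde G'-G$. These matrices are independent and centered. Deterministically,

$$\|G\|_F^2\le n,\qquad \|\tilde G'\|_F^2\le n^2/k,\qquad \|E\|_F^2\le k(n/k-1)^2+n-k\le n^2/k.\tag{2}$$

**Lemma 5.** *Fix a batch $J$, and let $e=E^\top z_J$ and $e'=E'^\top z_J$. Then $\mathbb E\|e\|^2\le3n$ and*

$$\mathbb E\exp(-\lambda\langle e,e'\rangle)\le1+912\lambda^2n^2 .$$

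*Proof.* We have $e=\frac nk\sum_{i\in A}z_{J,i}\,g_i-\sum_iz_{J,i}\,g_i$. Both functions in the statement are convex in $e$ and in $e'$ separately. By the comparison inequality, we may sample $A$ and $A'$ with replacement.

Then $e$ is a sum of $k$ independent centered vectors $X_j$ with

$$\|X_j\|\le\frac{2n}k,\qquad\sum_j\mathbb E\|X_j\|^2\le\frac nk\|z_J\|^2\le\frac{nK}k\le3n .$$

This proves the first claim and shows that $\|e\|,\|e'\|\le2n$.

Since $|\lambda\langle X_j,e'\rangle|\le4\gamma\le1$, the inequality $\exp(x)\le1+x+x^2$ gives

$$\mathbb E\big[\exp(-\lambda\langle e,e'\rangle)\mid e'\big]\le\exp(\alpha\|e'\|^2),\qquad \alpha=3n\lambda^2=3\gamma^2k^2/n^3 .$$

If $k^2\le n$, then $\alpha\|e'\|^2\le1$. So $\mathbb E\exp(\alpha\|e'\|^2)\le1+2\alpha\,\mathbb E\|e'\|^2\le1+6\alpha n$.

If $k^2>n$, put $Q(x)=6n+2nx/k$. Bernstein's inequality gives $\mathbb P(\|e'\|\ge x)\le2\exp(-x^2/Q(x))$. For $x\le2n$ we have $Q(x)\le10n^2/k$, and hence $\alpha\le1/(2Q(x))$. Therefore

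$$\begin{aligned}\mathbb E\exp(\alpha\|e'\|^2)-1&\le4\alpha\int_0^{2n}x\exp\Big(-\frac{x^2}{2Q(x)}\Big)dx\\&\le4\alpha\int_0^\infty x\Big[\exp\Big(-\frac{x^2}{24n}\Big)+\exp\Big(-\frac{kx}{8n}\Big)\Big]dx\\&=4\alpha\Big(12n+\frac{64n^2}{k^2}\Big)\le304\,\alpha n=912\lambda^2n^2.\qquad∎\end{aligned}$$

**Splitting the loss estimate.** Let $\ell_t(\mu)=\langle C_\mu,G_tG_t^\top\rangle=K^2V_t(\mu)$. Write $C=C_{\mu_t}$ and $\ell=\ell_t(\mu_t)$. In an exploration round,

$$F_t(\mu)=\langle C_\mu,Y\rangle+\sum_J\mu(J)\,y_J,$$

where $Y$ is the symmetric part of $\lambda(G\tilde G'^\top+EG^\top)$ and $y_J=\lambda\langle E^\top z_J,E'^\top z_J\rangle$. By (2),

$$\|Y\|\le2\lambda n\sqrt{n/k}\le2\gamma\le1 .$$

Apply Lemma 4(c) to the first part and Lemma 4(a) to the second. Compressing $Y$ to $\mathbf 1^\perp$ increases neither $\|Y\|$ nor $\|C^{1/2}Y\|_F$, so

$$\Delta_t\le\|C^{1/2}Y\|_F^2+\sum_J\mu_t(J)\big(\exp(-y_J)-1+y_J\big).$$

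Since $\mathbb Ey_J=0$, Lemma 5 bounds the mean of the second term by $912\lambda^2n^2$.

For the first term, $Y$ is $\lambda/2$ times a sum of four matrix products. Thus

$$\|C^{1/2}Y\|_F^2\le\lambda^2\Big[\|C^{1/2}G\|_F^2\big(\|\tilde G'\|_F^2+\|E\|_F^2\big)+\big(\|C^{1/2}\tilde G'\|_F^2+\|C^{1/2}E\|_F^2\big)\|G\|_F^2\Big].$$

Here $\|C^{1/2}G\|_F^2=\ell$. Lemma 5 gives $\mathbb E\|C^{1/2}E\|_F^2\le3n$ and $\mathbb E\|C^{1/2}\tilde G'\|_F^2\le\ell+3n$. By (2), the first term has mean at most $\lambda^2(3\ell n^2/k+6n^2)$.

In the other rounds $\Delta_t=0$. Averaging over the exploration coin and using $\lambda n^2=\gamma k$, we get

$$\mathbb EF_t(\mu)=\gamma\lambda\,\ell_t(\mu),\qquad \mathbb E\Delta_t\le\gamma\lambda\,(3\gamma\ell+459\gamma K).$$

**Summing over rounds.** The uniform design minimizes both parts of $\Psi$. The trace of $C_\mu$ is a constant that is at most $K$. Hence

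$$\Psi(\mu)-\Psi(\mu_1)\le\ln\binom nK+K\ln n\le2K\ln n .$$

Lemma 3 now gives

$$(1-3\gamma)\,\mathbb E\sum_t\ell_t(\mu_t)\le\mathbb E\sum_t\ell_t(\mu)+\frac{6n^2\ln n}{\gamma^2}+459\gamma KT .$$

The best $\mu$ has $\mathbb E\sum_t\ell_t(\mu)\le KT$, since the uniform design does. Also $(1-3\gamma)^{-1}\le1+5\gamma$, and exploration adds at most $\gamma KT$ to the loss. Therefore

$$K^2\,\mathrm{Reg}_T=O\big(\gamma KT+n^2\ln n/\gamma^2\big).\qquad∎$$

## C Proof for the Lower Bound of Theorem 1

The change of measure follows the pattern of Auer et al. (2002). Cohen et al. (2017) used a common noise term to hide information in combinatorial bandits. A $T^{2/3}$ rate for paid observations appears in Seldin et al. (2014). In our construction, the price of an observation arises from the variance itself.

Let $r=n/K\ge24$, $b=\lfloor K/2\rfloor$ and $b'=K-b$. Set

$$\delta=\frac1{32}\min\Big\{\frac1K,\ \Big(\frac{r^2}{K^2T}\Big)^{1/3},\ \frac r{\sqrt T}\Big\}.$$

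We construct a random instance on which every balanced sampler has average regret at least $\delta T/20$. This is the claimed bound.

### C.1 The Instance

Partition $[n]$ into *blocks* $A_1,\dots,A_r$ of size $b$ and a set $S$ of $rb'$ *singletons*. Let $A=\bigcup_aA_a$.

Split $S$ into $b'$ groups of size $r$. Label each group by an independent uniform bijection to $[r]$. Then erase each label independently with probability $1/2$. Let $\sigma$ be the surviving partial labelling, and let $S_a=\sigma^{-1}(a)$. Note that $|S_a|\le b'$.

Given $\sigma$, the rounds are independent. In each round, draw independent standard Gaussians $\xi$ and $(Y_i)_{i\in S}$. For $j\in A_a$, set

$$Y_j=\xi+\zeta_j-\delta\sum_{i\in S_a}Y_i .$$

Here $\zeta$ is a centered Gaussian vector, independent of the other variables and independent across blocks. Its covariance on $A_a$ is

$$I-\Big(\frac1{2b}+\delta^2|S_a|\Big)\mathbf 1\mathbf 1^\top\succeq\frac I4 .$$

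The gradients are $g_i=\operatorname{sign}(Y_i)$. We let the sampler observe $Y_i$ itself for $i\in J_t$, which can only help it.

A coordinate in $A$ has variance $2-1/(2b)$. The only off-diagonal covariances that can be nonzero are:

- $1$, between members of different blocks;
- $1-1/(2b)$, between members of the same block;
- $-\delta$, between $i\in S_a$ and $j\in A_a$.

Write $\alpha_0$, $\alpha_1$ and $-\alpha_2$ for the corresponding values of $\mathbb Eg_ig_j$. The signs of two centered jointly Gaussian variables with correlation $\rho$ have correlation $\frac2\pi\arcsin\rho$. Hence

$$\alpha_0\ge\tfrac13,\qquad b(\alpha_0-\alpha_1)\ge\tfrac17,\qquad\alpha_2\ge0.45\,\delta .$$

### C.2 The Loss of a Batch

For a batch $J$, let $s_a=|J\cap A_a|$ and $s=\sum_as_a$. Define

$$\kappa(J)=(s-b)^2+\sum_as_a\Big(1-\frac{s_a}b\Big),\qquad h(J)=\sum_{i\in J\text{ labelled}}s_{\sigma(i)} .$$

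Given $\sigma$,

$$\begin{aligned}\mathbb E\Big(\sum_{i\in J}g_i\Big)^2&=K+\alpha_0s(s-1)-(\alpha_0-\alpha_1)\sum_as_a(s_a-1)-2\alpha_2h(J)\\&=\psi(s)+\alpha_0(s-b)^2+b(\alpha_0-\alpha_1)\sum_as_a\Big(1-\frac{s_a}b\Big)-2\alpha_2h(J),\end{aligned}$$

where $\psi$ is affine. Every balanced design has $\mathbb Es=b$, so $\psi$ does not affect the regret.

As comparator, partition $[n]$ into $r$ batches and draw one uniformly. The $a$-th batch consists of $A_a$, the set $S_a$, and $b'-|S_a|$ unlabelled singletons. This design has $\kappa=0$, and each labelled singleton contributes $b/r$ to $\mathbb Eh$.

For the sampler, define

$$\mathcal C=\mathbb E\sum_t\kappa(J_t),\qquad N_i=\sum_t\mathbb 1\{i\in J_t\},\qquad X_{i,a}=\sum_t\mathbb 1\{i\in J_t\}\frac{s_a(J_t)}b .$$

Let $x_i=\mathbb E[X_{i,\sigma(i)}\mid i\text{ labelled}]$. The sampler is balanced, so $N_i\sim\mathrm{Bin}(T,1/r)$ under every $\sigma$. Since $X_{i,a}\le N_i$, we have $x_i\le T/r$. Averaged over $\sigma$, the regret satisfies

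$$K^2\,\mathrm{Reg}_T\ge\frac{\mathcal C}7+\alpha_2b\sum_{i\in S}\Big(\frac Tr-x_i\Big).\tag{3}$$

Both terms are nonnegative.

### C.3 The Information in a Batch

Fix $i\in S$ and the surviving labels of all other singletons. Let $U$ be the set of labels not used by the other members of the group of $i$. Let $P_0$ be the law of the history when $i$ is unlabelled. Let $P_a$ be its law when $\sigma(i)=a\in U$.

**Lemma 6.**

$$\sum_{a\in U}\mathrm{KL}(P_0\|P_a)\le8\delta^2\,\mathbb E_0\sum_t\mathbb 1\{i\in J_t\}\Big(\kappa(J_t)+\frac14\Big).$$

*Proof.* By the chain rule, it suffices to treat one round with a fixed batch $J$. The two Gaussian laws differ only in the covariances between $i$ and $A_a$. So they agree on $J$ unless $i\in J$.

Suppose $i\in J$. Let $\Gamma$ be the covariance of $Y$ on $J\setminus\{i\}$, and let $y=\mathbf 1_{J\cap A_a}$. Under $P_0$, the variable $Y_i$ is independent of the other coordinates. The covariance under $P_a$, relative to that under $P_0$, therefore has two eigenvalues $1\pm\rho$ and all others equal to $1$, where

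$$\rho^2=\delta^2y^\top\Gamma^{-1}y .$$

The independent term $\xi+\zeta$ shows that $\Gamma$ dominates the matrix that equals $I/4+\mathbf 1\mathbf 1^\top$ on $J\cap A$ and is zero elsewhere. Since $y^\top\Gamma^{-1}y=\sup_x(2x^\top y-x^\top\Gamma x)$, it follows that

$$\rho^2\le\delta^2y^\top\big(I/4+\mathbf 1\mathbf 1^\top\big)^{-1}y=4\delta^2\Big(s_a-\frac{s_a^2}{s+1/4}\Big)\le\frac12 .$$

The divergence for this round is $\frac{\rho^2}{1-\rho^2}+\frac12\ln(1-\rho^2)\le2\rho^2$.

Finally, put $Q=\sum_as_a^2\le bs$. Then

$$\sum_a\Big(s_a-\frac{s_a^2}{s+1/4}\Big)=s-\frac Qb+\frac{Q\,(s+1/4-b)}{b\,(s+1/4)}\le s-\frac Qb+\Big(s-b+\frac14\Big)_+\le\kappa(J)+\frac14 .$$

The last step uses that $s-b$ is an integer. ∎

### C.4 Completing the Proof

Cauchy–Schwarz and the inequality $\int(\sqrt{dP_a}-\sqrt{dP_0})^2\le\mathrm{KL}(P_0\|P_a)$ give

$$\mathbb E_aX_{i,a}-\mathbb E_0X_{i,a}\le2\sqrt{\mathbb EN_i^2\cdot\mathrm{KL}(P_0\|P_a)}\le\frac{2T}r\sqrt{\Big(1+\frac rT\Big)\mathrm{KL}(P_0\|P_a)} .$$

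Also $\sum_aX_{i,a}\le(K/b)N_i\le3N_i$.

Whether $i$ is labelled is independent of the other surviving labels. If it is labelled, its label is uniform on $U$. Moreover $|U|-1\sim\mathrm{Bin}(r-1,\frac12)$, so $\mathbb E[1/|U|]\le2/r$.

Let $I_i$ be the mean of the left side of Lemma 6 over the other labels. Average the last display over $a\in U$ and then over the other labels, using Cauchy–Schwarz each time. This gives

$$x_i\le\frac Tr\Bigg(\frac6r+\sqrt{\frac{8(1+r/T)\,I_i}r}\Bigg).\tag{4}$$

The singleton $i$ is unlabelled with probability $1/2$, so Lemma 6 implies

$$I_i\le\frac{2\delta^2T}r+16\delta^2\,\mathbb E\sum_t\mathbb 1\{i\in J_t\}\kappa(J_t).$$

A batch contains at most $K$ of the $rb'\ge rK/2$ singletons. The average of $I_i$ over $S$ is therefore at most $\delta^2(2T+32\,\mathcal C)/r$.

If $\mathcal C\ge\delta K^2T$, then (3) gives $\mathrm{Reg}_T\ge\delta T/7$.

Otherwise, the average over $S$ of the quantity under the root in (4) is at most

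$$\frac{8(T+r)(2\delta^2+32\delta^3K^2)}{r^2}\le8\cdot\frac6{1024}<\frac1{16}.$$

Here the terms multiplied by $T$ are bounded using the last two entries in the definition of $\delta$. The terms multiplied by $r$ are bounded using $\delta\le1/(32K)$.

Since $6/r\le1/4$, concavity of the square root shows that the average of $x_i$ is at most $T/(2r)$. With $bb'\ge2K^2/9$, inequality (3) yields

$$K^2\,\mathrm{Reg}_T\ge\frac{\alpha_2bb'T}2\ge\frac{\delta K^2T}{20}.\qquad∎$$

## D Proof for Theorem 2

### D.1 Upper Bound

Sampler W combines the scale-weighted entropy of Bubeck et al. (2017) with a log-determinant term, as used in linear bandits by Zimmert and Lattimore (2022). The proof also uses a second-order correction in the style of Hazan and Kale (2010). The main point is that exploration by leverage scores reduces the weights on poorly covered batches, and the variance saved pays for the estimation error.

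Take $u=(n^2K\ln(nT)/T)^{1/3}$. If $u>1$, uniform sampling meets the bound. So assume $u\le1$. We show that $\mathrm{Reg}_T=O(uT)$.

Write $s_t(\mu)=\mathbb E_\mu\|G_t^\top w\|^2$. Differences of variances equal differences of these second moments. It suffices to treat comparators with $\mathbb E\sum_ts_t(\mu)\le T$, since uniform sampling has this property.

A feasible $q$ with full support exists. Indeed, give a small total mass to the uniform law on $\mathcal W$, and correct the mean using the vectors $0$ and $2\cdot\mathbf 1_{\{i\}}$.

**Reducing the comparator to $\mathcal W$.** Let $\varrho(w)=\max\{1,u\|w\|_1\}$ and $Z_0=\mathbb E_\mu\varrho$. Since $\mathbb E_\mu\|w\|_1=1$, we have $Z_0\le1+u$.

Draw $w$ with density $\varrho/Z_0$ relative to $\mu$, and replace it by $Z_0w/\varrho(w)$. This preserves the mean and multiplies every $s_t$ by at most $1+u$. The new weights have $\ell_1$-norm at most $1/u+1$.

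Next, round each coordinate independently and without bias to an adjacent multiple of $1/(KT)$. This adds at most $1/T$ to $s_t$ and gives a feasible distribution $q$ on $\mathcal W$.

Finally, let $q^\star=(1-1/T)q+q_1/T$. Since $s_t(q_1)\le\mathbb E_{q_1}\|w\|_1^2\le3/u$ and $u^2T\ge1$,

$$\sum_ts_t(q^\star)\le(1+u)\sum_ts_t(\mu)+O(uT).\tag{5}$$

**Range of the regularizer.** We have $c\le B$ on $\mathcal W$, and $1\le\sum_wq(w)c(w)\le4/u$ for every feasible $q$. Jensen's inequality gives

$$0\le-\sum_wc(w)q(w)\ln q(w)\le\frac4u\ln(B|\mathcal W|).$$

Also $\Lambda(q^\star)\succeq\Lambda(q_1)/T$ and $\ln(B|\mathcal W|)=O(K\ln(nT))$. Hence

$$\Psi(q^\star)-\Psi(q_1)\le\frac{4\ln(B|\mathcal W|)}{u\eta}+Bn^2\ln T=O(uT).\tag{6}$$

**One step.** Condition on the past and on $G_t$. Put

$$\omega(w)=q_t(w)c(w),\qquad y(w)=\langle\phi_w,G_tG_t^\top\rangle=\frac{\|G_t^\top w\|^2}{c(w)}\in[0,1].$$

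The mean of $\hat\Sigma_t$ is the projection of $G_tG_t^\top$ onto the span of the $\phi_w$. Therefore $\mathbb EF_t(q)=s_t(q)$.

Let $\chi_t=\eta\langle\hat\Sigma_t,\Lambda_t\hat\Sigma_t\rangle$. Evaluated at the sampled $w$,

$$\chi_t=\frac{\eta\,\tau_t\,\omega\,y^2}{\tilde q_t^{\,2}}\le\frac{cZ^2}{24}\le\frac B6,$$

because $(q_t+6\eta\tau_t)^2\ge24\eta q_t\tau_t$ and $Z\le2$.

With $x_{w'}=\eta\langle\phi_{w'},\hat\Sigma_t\rangle$, split the loss estimate as

$$F_t(q)=\frac1\eta\sum_{w'}q(w')c(w')(x_{w'}+x_{w'}^2)-\eta\langle\hat\Sigma_t,\Lambda(q)\hat\Sigma_t\rangle .$$

For every real $x$ we have $e^{-x-x^2}\le1-x+x^2$. For $x\ge-1$ this follows from $e^{-x}\le1-x+x^2$, and for $x<-1$ the left side is at most $1$.

Lemma 4(a) thus bounds the contribution of the first part to $\Delta_t$ by $\frac2\eta\sum_{w'}\omega(w')x_{w'}^2=2\chi_t$. Lemma 4(d), applied to the vector $\sqrt{\eta/B}\,\hat\Sigma_t$, bounds the contribution of the second part by $\chi_t$. Hence $\Delta_t\le3\chi_t$.

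Since $y^2\le y$,

$$\mathbb E\|\hat g_t\|^2+6\,\mathbb E\chi_t\le\sum_w\frac{(q_t+6\eta\tau_t)\,\omega y}{\tilde q_t}=Z\sum_w\omega y=Z\,s_t(q_t).\tag{7}$$

**Summing over rounds.** Lemma 3 and (6) give

$$\mathbb E\sum_ts_t(q_t)\le\mathbb E\sum_ts_t(q^\star)+O(uT)+3\,\mathbb E\sum_t\chi_t .$$

Multiply by $Z$ and apply (7). Since $3Z\le6$, the terms $\chi_t$ can be dropped, and

$$\mathbb E\sum_t\|\hat g_t\|^2\le Z\,\mathbb E\sum_ts_t(q^\star)+O(uT).$$

By (5) and $Z\le1+u$, the right side is at most $\mathbb E\sum_ts_t(\mu)+O(uT)$. ∎

### D.2 Lower Bound

Let $\nu=\lfloor n/3\rfloor\ge1000K$. Take disjoint sets $A,P,Q\subseteq[n]$ of size $\nu$ and a uniformly random bijection $\sigma:Q\to P$. Fix $\varepsilon\in(0,1]$.

In each round, the gradients on $A$ are independent signs. With probability $\varepsilon$ the round is *active*. In an active round, the gradients on $P$ are independent signs, and $g_i=-g_{\sigma(i)}$ for $i\in Q$. All other gradients are zero.

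Rescale weights by $n$, so that $\mathbb Ew=\mathbf 1$ and errors are multiplied by $n^2$. Given $\sigma$, the mean squared error of a weight vector $w$ is

$$\sum_{i\in A}(w_i-1)^2+\varepsilon\sum_{i\in Q}(w_i-w_{\sigma(i)})^2 .\tag{8}$$

**The comparator.** Knowing $\sigma$, draw a uniform batch from $A$ with probability close to $1$. With the remaining probability, put equal weights on a random matched pair, or put all weight on a leftover example. Choose the weights so that $\mathbb Ew=\mathbf 1$. The second sum in (8) vanishes, and the mean of the first tends to $\nu^2/K-\nu$.

**The sampler.** Condition on the observed past. Let $p_i$ be the inclusion probabilities in round $t$, and let $k_t=\sum_{i\in P\cup Q}p_i$. Cauchy–Schwarz gives $\mathbb Ew_i^2\ge1/p_i$, also for signed weights. The first sum in (8) therefore has mean at least

$$\frac{\nu^2}{K-k_t}-\nu\ge\frac{\nu^2}K-\nu+\frac{\nu^2k_t}{K^2}.$$

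For $i\in Q$, let $\pi_{i,t}$ be the largest posterior probability that $\sigma(i)$ lies in a list of $K$ elements. Let $X_t=\sum_{i\in Q}(1-\pi_{i,t})$.

Given the past, $(J_t,w_t)$ is independent of $\sigma$. Also $w_{\sigma(i)}=0$ unless $\sigma(i)\in J_t$. So the second term of (8) has mean at least

$$\varepsilon\sum_{i\in Q}\frac{1-\pi_{i,t}}{p_i}\ge\frac{\varepsilon X_t^2}{k_t}.$$

Put $\mathcal K=\mathbb E\sum_tk_t$. Using the first bound alone, and both bounds together with the AM–GM inequality, we obtain

$$n^2\,\mathrm{Reg}_T\ge\max\Big\{\frac{\nu^2\mathcal K}{K^2},\ \frac{2\nu\sqrt\varepsilon}K\sum_t\mathbb EX_t\Big\}.\tag{9}$$

**Claim.** *If $\varepsilon K\mathcal K\le\nu^2/960$, then $\mathbb EX_t\ge\nu/2$ for every $t$.*

*Proof.* The observations can be simulated by asking questions of the form "is $\sigma(i)=j$?". It suffices to ask about all pairs $(i,j)\in(J\cap Q)\times(J\cap P)$ for the batch $J$ of each active round. This takes at most $\varepsilon K\mathcal K$ questions in expectation.

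At time $t$, ask at most $\nu K$ further questions, covering the lists that attain the $\pi_{i,t}$. The expected number of matched pairs found is then at least $\mathbb E\sum_i\pi_{i,t}=\nu-\mathbb EX_t$.

To bound this number, let $N=\lfloor\nu^2/60\rfloor$ and $h=\lceil\nu/8\rceil\le\nu/4$. Fix the questioner's randomness and omit repeated questions. The positions of the first $h$ positive answers determine $h$ pairs that $\sigma$ must contain. So $h$ pairs are found within $N$ questions with probability at most

$$\binom Nh\frac{(\nu-h)!}{\nu!}\le\Big(\frac{eN}{h(\nu-h)}\Big)^h\le2^{-h}\le\frac18 .$$

By Markov's inequality, more than $N$ questions are asked with probability at most $60(\varepsilon K\mathcal K+\nu K)/\nu^2\le1/8$. The expected number of pairs found is therefore at most $h+\nu/4\le\nu/2$. ∎

The claim and (9) give

$$n^2\,\mathrm{Reg}_T\ge\min\Big\{\frac{\nu^4}{960\,\varepsilon K^3},\ \frac{\nu^2\sqrt\varepsilon\,T}K\Big\}.$$

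Taking $\varepsilon=\min\{1,(\nu^2/(K^2T))^{2/3}\}$ proves the lower bound. ∎

## E Proof for Theorem 3

We handle momentum as in Alacaoglu et al. (2020). Let $\theta^\star$ minimize $f$ on $\Theta$. Put

$$b_t=\langle m_t,\theta_t-\theta^\star\rangle,\qquad \Gamma=\sum_{j=1}^d\Big(\epsilon+\Big(\sum_t\hat g_{t,j}^2\Big)^{1/2}\Big).$$

Substituting $\hat g_t=(m_t-\beta_1m_{t-1})/(1-\beta_1)$ gives

$$\sum_t\langle\hat g_t,\theta_t-\theta^\star\rangle=\sum_tb_t+\frac{\beta_1}{1-\beta_1}\Big(b_T+\sum_{t<T}\langle m_t,\theta_t-\theta_{t+1}\rangle\Big).\tag{10}$$

By Jensen's inequality, $m_t^2\le\sum_{s\le t}(1-\beta_1)\beta_1^{t-s}\hat g_s^2$ coordinatewise. Since $H_t$ is nondecreasing,

$$\sum_t\|m_t\|^2_{H_t^{-1}}\le\sum_t\|\hat g_t\|^2_{H_t^{-1}}\le2D\Gamma .$$

The last step uses $\sum_tx_t/\sqrt{x_1+\dots+x_t}\le2\sqrt{\sum_tx_t}$ for $x_t\ge0$.

Projection in the norm $\|\cdot\|_{H_t}$ is nonexpansive. This gives

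$$\langle m_t,\theta_t-\theta_{t+1}\rangle\le\|m_t\|^2_{H_t^{-1}},\qquad 2b_t\le\|\theta_t-\theta^\star\|_{H_t}^2-\|\theta_{t+1}-\theta^\star\|_{H_t}^2+\|m_t\|_{H_t^{-1}}^2 .$$

Summing the second inequality yields $\sum_tb_t\le\frac12D^2\operatorname{tr}H_T+D\Gamma=\frac32D\Gamma$. Also $b_T\le D\|m_T\|_1\le D\Gamma$. The right side of (10) is therefore at most $3D\Gamma/(1-\beta_1)=a\Gamma$.

Each $\hat g_t$ is conditionally unbiased and $f$ is convex, so

$$\mathcal R(T)\le a\,\mathbb E\Gamma\le ad\epsilon+a\Big(d\;\mathbb E\sum_t\|\hat g_t\|^2\Big)^{1/2}.$$

The upper bounds of Theorems 1 and 2 hold against adaptive adversaries, so they apply to the gradients along the run. Thus

$$\mathbb E\sum_t\|\hat g_t\|^2\le\mathbb E\sum_t\|\bar g_t\|^2+V^\star+L^2R,$$

which proves the first bound.

Under the extra condition, $\mathbb E\sum_t\|\bar g_t\|^2\le2M\,\mathcal R(T)$. The second bound then follows from $a\sqrt{2dM\,\mathcal R(T)}\le\frac12\mathcal R(T)+a^2dM$. ∎
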